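# The price of not knowing the flows in the capacitated time minimization transportation problem with restricted flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaur, Jain, Sharma and Dahiya [*RAIRO-Oper. Res.* **58** (2024) 2733–2766] solve the two-stage capacitated time minimization transportation problem with restricted flow when both flows are known before Stage-I. This paper determines how much any algorithm must lose when each flow becomes known only at the start of its stage. There are $K\ge2$ stages, which share availabilities, link capacities and link times, and only the first stage has destination requirements. The optimal competitive ratio is exactly $K$ for deterministic algorithms and $(K-1)/(1-e^{1-K})$ for randomized ones. For two stages these values are $2$ and $e/(e-1)$. The main result is that announcing the total flow lowers the optimal ratio to $(1+o(1))\sqrt{K\ln K/8}$ as $K\to\infty$. The lower bound holds for randomized algorithms with one source and two destinations, and a deterministic polynomial time algorithm attains it. If the requirements apply instead to the total received over all stages, the optimal ratio is $K^{1-o(1)}$ even with the announcement. No lower bound uses a complexity assumption.

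**Mathematics Subject Classification.** 90B06, 90C27, 68W27.

**Keywords.** Time transportation problem, restricted flow, multi-stage, online algorithm, lower bound.

## 1. Introduction

In a time minimization transportation problem, shipments travel in parallel and a plan is judged by its slowest link [7]. When vehicles or labour limit the amount that can be moved at once, the goods leave in successive stages and the stage times add up. The stages then compete, because fast capacity spent early is not available later.

Sharma *et al.* [13] introduced the capacitated two-stage problem, and Xie and Li [14] solved it by network flows. Kaur *et al.* [9] prescribed the flow of each stage. Kaur *et al.* [10] showed that the algorithm of [9] can miss the optimum and replaced it by an exact one, Algorithm-C. Recently, Paladugu and Khurana [12] gave a strongly polynomial algorithm for any number $K$ of stages. They also analysed the *sequential rule*, in which each stage minimizes its own time, and proved that its worst-case ratio to the optimum is $K$. This is the closest earlier result, and it concerns that one rule.

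The exact algorithms need every flow before the first shipment leaves. Yet a flow restriction, such as the number of vehicles on hand, may be known only when its stage begins. We determine how far exact solvability survives in that situation, over all algorithms and whatever their running time. The optimal competitive ratios are as follows, with asymptotics as $K\to\infty$.

| Requirements | Total flow | Deterministic | Randomized | Theorems |
|---|---|---|---|---|
| Stage-I only | unknown | $K$ | $\frac{K-1}{1-e^{1-K}}$ | 4.3, 5.1 |
| Stage-I only | announced | $(1+o(1))\sqrt{K\ln K/8}$ | $(1+o(1))\sqrt{K\ln K/8}$ | 4.7, 5.2 |
| all stages together | announced | $K^{1-o(1)}$ | $K^{1-o(1)}$ | 5.3 |

The deterministic upper bound in the first row is due to [12].

Several ideas come from other online problems. The random choice behind the first row adapts the ski-rental strategy of Karlin *et al.* [8]. The logarithm in the second row arises as in one-way trading, studied by El-Yaniv *et al.* [5]. Announcing the total size is a familiar assumption in makespan scheduling [4]. Our later stages resemble the single-machine list scheduling problem of Fiat and Woeginger [6], in which the cost of a job is its completion time; here it is an arbitrary non-decreasing function of that time. With two link times, the later stages form a knapsack problem in which rejections are counted. The work on rejections in [1, 2] relies on preemption, which is unavailable here, while [3] counts accepted items.

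Section 2 formulates the problem, and Section 3 illustrates the difficulty. Section 4 gives the algorithms and their analysis, and Section 5 the matching lower bounds. Section 6 discusses running time, and Section 7 concludes.

## 2. Mathematical formulation

The following notation is used.

- $I=\{1,\dots,m\}$ and $J=\{1,\dots,n\}$ are the sources and destinations.
- $a_i$ is the availability at source $i$, and $b_j$ is the minimum Stage-I requirement at destination $j$.
- $u_{ij}$ and $t_{ij}\ge0$ are the capacity and the time of link $(i,j)$.
- $F_k$ is the flow of stage $k$. We put $F=\sum_kF_k$ and $G=F-F_1$.

All data other than times are non-negative integers. A *schedule* consists of non-negative integer matrices $X^1,\dots,X^K$ such that
$$\sum_{k,j}x^k_{ij}\le a_i,\qquad \sum_kx^k_{ij}\le u_{ij},\qquad \sum_ix^1_{ij}\ge b_j,\qquad \sum_{i,j}x^k_{ij}=F_k. \tag{1}$$
Let $T(X)=\max\{t_{ij}:x_{ij}>0\}$, with value $0$ for an empty stage. The *cost* of a schedule is $\sum_kT(X^k)$, and OPT is the least cost. For $K=2$ this is problem $P_3$ of [10]. Only feasible instances are considered.

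**Definition 2.1.** An *online algorithm* knows $K,a,b,u,t$ from the start. On learning $F_k$, it must fix $X^k$ before it learns $F_{k+1}$, and it must always end with a schedule. The total is *announced* if the algorithm also knows $F$ from the start. The algorithm is *$\rho$-competitive* if its expected cost is at most $\rho\cdot\mathrm{OPT}$ on every instance with $K$ stages. The flows are fixed independently of its random choices.

A *Stage-I solution* is a matrix that satisfies (1) as the only stage. Let $T_0$ be the least time of a Stage-I solution. After a shipment $X$, the largest amount that can still be sent on links of time at most $T$ is
$$R_X(T)=\sum_{i\in I}\min\Big\{a_i-\sum_jx_{ij},\ \sum_{j:\,t_{ij}\le T}(u_{ij}-x_{ij})\Big\}. \tag{2}$$
Write $R_0$ for this function when $X=0$, and let $\tau$ be the least $T\ge T_0$ with $R_0(T)\ge F$. Every schedule has a stage of time at least $\tau$, so $\tau\le\mathrm{OPT}$.

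## 3. Drawbacks of planning stage by stage

(1) *No Stage-I solution suits every $F_2$.* Take $K=2$, $a_1=a_2=F_1=31$ and the following data, where each cell gives time/capacity.

| | $J_1$ | $J_2$ | $J_3$ | $J_4$ | $J_5$ |
|---|---|---|---|---|---|
| $I_1$ | 0/0 | 0/2 | 0/4 | 0/8 | 0/16 |
| $I_2$ | 3/1 | 4/2 | 5/4 | 6/8 | 7/16 |
| $b_j$ | 1 | 2 | 4 | 8 | 16 |

The least cost for each Stage-I time is shown below, with optimal values in bold.

| Stage-I time | $F_2=2$ | $F_2=4$ | $F_2=8$ | $F_2=16$ |
|---|---|---|---|---|
| 3 | 7 | 8 | 9 | 10 |
| 4 | **4** | 9 | 10 | 11 |
| 5 | 5 | **5** | 11 | 12 |
| 6 | 6 | 6 | **6** | 13 |
| 7 | 7 | 7 | 7 | **7** |

Every row loses a factor of at least $7/4$ in some column.

(2) *Using the fastest links first is poor even when the total is fixed.* Take one source with availability $2(K-1)$, no requirements, and two links of capacity $K-1$ with times $0$ and $1$. For the flows $K-1,1,\dots,1$, the sequential rule costs $K-1$ while $\mathrm{OPT}=1$. A good algorithm must therefore make some stages slow on purpose, to keep fast capacity in reserve.

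## 4. Theoretical results and proposed algorithms

### 4.1. Strategy for Stage-I

**Lemma 4.1.** *Let $X$ be a Stage-I solution. There is a list of unit shipments, jointly feasible after $X$, in which, for every $T$, the units of time at most $T$ are exactly the first $R_X(T)$. Moreover, $R_X(\tau)\ge G$.*

*Proof.* Let each source send as much of its remaining stock as possible, filling its links in order of increasing time as in Algorithm-B of [10]. Sorting the resulting units by time gives the list. Passing from $R_0$ to $R_X$ lowers the $i$th term of (2) by at most $\sum_jx_{ij}$. Hence $R_X(\tau)\ge R_0(\tau)-F_1\ge G$. □

The next lemma is known. It is a case of Megiddo's theory of flows with several sinks [11] and appears for this model as [12, Lemma 4]. We include the short proof.

**Lemma 4.2.** *For $\theta\ge T_0$ one can compute, without knowing $F_2,\dots,F_K$, a Stage-I solution $X_\theta$ with $T(X_\theta)\le\theta$ such that $R_{X_\theta}(T)\ge R_X(T)$ for all $T$ and all Stage-I solutions $X$ with $T(X)\le\theta$.*

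*Proof.* Join a root to each source $i$ with capacity $a_i$, and join $i$ to a node $(i,j)$ with capacity $u_{ij}$. Join $(i,j)$ to $j$ if $t_{ij}\le\theta$. Join each $j$ to a sink with capacity $b_j$, and also to an extra node, which is joined to the sink with capacity $F_1-\sum_jb_j$. Unspecified capacities are infinite. Stage-I solutions of time at most $\theta$ correspond to integral flows saturating the arcs into the sink. Start with such a flow.

For each link time $T$ in increasing order, add arcs to the sink from the nodes $(i,j)$ with $t_{ij}=T$, and augment to a maximum flow. An augmenting path never lowers the flow on an arc into the sink. The final flow therefore consists of a Stage-I solution $X_\theta$ and further shipments on the added arcs.

Any competitor $X$ gives a flow of value $F_1+R_X(T)$ in the network of step $T$. So the added arcs of time at most $T$ carry at least $R_X(T)$ from that step onwards. □

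Put $\kappa=K-1$ and $\gamma=\kappa/(1-e^{-\kappa})$.

**Algorithm-D** (total unknown).

*Step 1.* Take $V=1$ in the deterministic version. In the randomized version, draw $V\in[1,e^\kappa]$ with density $\gamma/(\kappa v^2)$. Ship $X_\theta$ with $\theta=VT_0$.

*Step 2.* In stage $k\ge2$, ship the first $F_k$ unused units of the list of Lemma 4.1.

**Theorem 4.3.** *The deterministic version of Algorithm-D is $K$-competitive, and the randomized version is $\gamma$-competitive.*

*Proof.* Let an optimal schedule have Stage-I solution $X^*$, Stage-I time $T^*$ and largest later stage time $M$. By Lemma 4.1, every later stage of the algorithm can be carried out and has time at most $\tau\le T^*+M$. If $\theta\ge T^*$, then $R_{X_\theta}(M)\ge R_{X^*}(M)\ge G$, so every later stage has time at most $M$. The cost is therefore at most
$$\theta+\kappa M+\kappa T^*\,\mathbf 1[\theta<T^*].$$
For $V=1$ this is at most $K(T^*+M)\le K\cdot\mathrm{OPT}$.

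For random $V$ we have $\mathbb EV=\gamma$, and $\Pr(V<v)\le(\gamma/\kappa)(1-1/v)$ for $v\ge1$. Hence $\kappa T^*\Pr(\theta<T^*)\le\gamma(T^*-T_0)$. This also holds when $T_0=0$, since $\gamma\ge\kappa$. The expected cost is at most $\gamma T^*+\kappa M\le\gamma\cdot\mathrm{OPT}$. □

### 4.2. Strategy for the later stages when the total is announced

Let $f_1,\dots,f_L$ be the positive flows among $F_2,\dots,F_K$, in order of arrival. Their sum $G$ is now known. For an integer $0\le c<G$, let $Q(c)\ge1$ be the least number of these flows whose deletion leaves a sum of at most $c$.

Each flow will receive a *limit* $C_l$ and will use only the first $C_l$ units of the list. The aim is that, for all $c$ at once, not many more than $Q(c)$ limits exceed $c$. Two devices are used. Unusually large flows receive high limits, which builds a reserve among the first $c$ units. Once the flows threaten to exhaust this reserve, a share of the small flows, proportional to their size, also receives limits above $c$.

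**Parameters.** Set
$$h=\lceil\ln K\rceil,\qquad q=\Big\lceil\Big(1+\frac1h\Big)^3\sqrt{\frac K{2\ln K}}\,\Big\rceil,\qquad \lambda=\Big\lceil h^3+2q+1+(q+1)\ln\frac{hK}q\Big\rceil .$$
Then $\lambda=(1+o(1))\sqrt{K\ln K/8}$. For large $K$ we have $q\le\sqrt K$ and
$$\frac{q+1}h+\Big(1+\frac1h\Big)^3\frac K{4\lambda}+\frac{2h^3}\lambda\le q-2. \tag{3}$$
Indeed, $\lambda\ge\frac q2\ln K$, so the middle term is at most $q(1+1/h)^{-3}$. The left side is thus at most $q-(2-o(1))q/h$, and $q/h\to\infty$. We assume for the rest of this section that $K$ is this large.

**Large and small flows.** Put $s_0=0$. Call flow $l$ *large* if $f_l>s_{l-1}$, and *small* otherwise. The *scale* $s_l$ is the largest $s\ge0$ with
$$\sum_{i\le l,\ i\text{ large}}\min\{f_i,s\}\ge qs. \tag{4}$$
The left side is bounded, concave in $s$, and zero at $s=0$. So (4) holds exactly for $0\le s\le s_l$, with equality at $s_l$. The scale never decreases, and a small flow leaves it unchanged.

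For a small flow, let $g_l$ be the largest integer power of $1+1/h$ not exceeding $f_l$. Small flows with equal $g_l$ form a *class*. In order of arrival, the members of a class receive the *labels* $\xi_l=\frac1h,\frac2h,\dots,1,\frac1h,\frac2h,\dots$.

**Triggered levels.** Let $P_l$ be the sum of the small flows among the first $l$, and put $\Lambda_l=P_l+(q-1)s_l$. This sequence is non-decreasing, with $\Lambda_0=0$. A *level* is an integer $c$ with $1\le c<G$. It is *triggered at step $d$* if $\Lambda_{d-1}\le c<\Lambda_d$. In that case define
$$\sigma(c)=\begin{cases}s_{d-1}&\text{if flow $d$ is small,}\\ (c-P_d)/(q-1)&\text{if flow $d$ is large.}\end{cases}$$
In both cases $s_{d-1}\le\sigma(c)\le s_d$, and it follows that $\sigma$ is non-decreasing in $c$. Also $\sigma(c)>0$. Otherwise $s_{d-1}=0$, so the first $d$ flows are large, $P_d=0$ and $c=0$.

**Definition 4.4.** Flow $l$ is *barred* from level $c$ if either

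(i) it is large and $f_l>c/(hK)$, or

(ii) it is small, $c<\Lambda_{l-1}$, and $\xi_l\le\lambda g_l/\sigma(c)$.

Its limit $C_l$ is the least level from which it is not barred, or $G$ if there is none.

The condition $c<\Lambda_{l-1}$ says that $c$ was triggered before step $l$, so $C_l$ is known when flow $l$ arrives. A flow barred from a level is barred from all lower levels. Hence it is barred from $c$ exactly when $C_l>c$.

**Algorithm-E** (total announced).

*Step 1.* Compute $\tau$, ship $X_\theta$ with $\theta=\tau\sqrt K$, and form the list of Lemma 4.1.

*Step 2.* When $f_l$ arrives, compute $C_l$. Ship the $f_l$ highest-numbered unused units among the first $C_l$ units of the list.

### 4.3. Theoretical justification of Algorithm-E

**Lemma 4.5.** *Let $0<y\le y'$.*

(a) *The large flows of size at most $y$ have sum at most $(q+1)y$.*

(b) *At most $q+1+(q+1)\ln(y'/y)$ large flows have size in $(y,y']$.*

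*Proof.* (a) Let $l$ be the last such flow. Since $s_{l-1}<f_l\le y$, inequality (4) fails for $s=y$ at step $l-1$. So the earlier such flows have sum less than $qy$.

(b) If flow $l$ is large, then
$$qs_l=\sum_{i\le l,\ i\text{ large}}\min\{f_i,s_l\}\ge\sum_{i\le l,\ i\text{ large}}\min\{f_i,s_{l-1}\}=(q+1)s_{l-1}.$$
Suppose that $q+k$ large flows lie in $(y,y']$, with $k\ge1$. After the first $q$ of them the scale is at least $y$. Just before the last one, it is at least $y(1+1/q)^{k-1}$ and less than $y'$. The claim follows from $\ln(1+1/q)\ge1/(q+1)$. □

**Lemma 4.6.** *For every integer $0\le c<G$,*
$$\sum_{l:\,C_l\le c}f_l\le c\qquad\text{and}\qquad\#\{l:C_l>c\}\le(\lambda+1)Q(c). \tag{5}$$

*Proof.* For $c=0$ both claims hold, since all limits are positive and $Q(0)=L$. Fix a level $c$ and write $Q=Q(c)$. Below, "barred" means barred from $c$.

At most $Q+q$ flows exceed $c/q$. Applying Lemma 4.5(b) to the interval $(c/(hK),c/q]$, the number of barred large flows is at most
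$$Q+2q+1+(q+1)\ln(hK/q)\le Q+\lambda-h^3. \tag{6}$$
By Lemma 4.5(a), the unbarred large flows have sum at most
$$(q+1)c/(hK). \tag{7}$$

**Case 1: $c$ is never triggered.** No small flow is barred, so (6) gives the second claim. If $s_L<c/K$, every unbarred flow is at most $c/K$, and the first claim follows. Otherwise, (7) and (3) bound the unbarred sum by $P_L+(q+1)s_L/h\le\Lambda_L\le c$.

**Case 2: $c$ is triggered at step $d$.** Write $\sigma=\sigma(c)$. We have
$$P_d+(q-2)\sigma\le c\le P_d+(q-1)\sigma. \tag{8}$$
If flow $d$ is large, the right inequality is an equality. If it is small, (8) follows from $\Lambda_{d-1}\le c<\Lambda_d$ and $f_d\le\sigma$.

The small flows up to step $d$ are at most $s_{d-1}\le\sigma$, and (4) holds at step $d$ for $s=\sigma$. Therefore
$$\sum_{l\le d}\min\{f_l,\sigma\}\ge P_d+q\sigma\ge c+\sigma .$$
In particular $c\le K\sigma$. On the other hand, the definition of $Q$ gives $\sum_l\min\{f_l,\sigma\}\le c+Q\sigma$. Subtracting,
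$$\sum_{l>d}\min\{f_l/\sigma,1\}\le Q-1. \tag{9}$$

Only small flows with $l>d$ can be barred under (ii). For these flows put
$$v_l=\lambda g_l/\sigma,\qquad p_l=\min\{1,\lfloor hv_l\rfloor/h\}.$$
Both numbers are constant on a class. Consider the members of one class that arrive after step $d$.

- If $v_l<1/h$, then $p_l=0$ and none is barred.
- If $v_l\ge1$, then $p_l=1$ and all are barred.
- Otherwise, exactly $hp_l$ of any $h$ consecutive members are barred. The number barred then differs from the sum of their $p_l$ by less than $h$.

There are at most $h^2$ classes of the third kind, because $(1+1/h)^{h^2}\ge h$.

Since $p_l\le\lambda\min\{f_l/\sigma,1\}$, inequality (9) shows that at most $\lambda(Q-1)+h^3$ small flows are barred. Adding (6) gives the second claim.

For the first claim, note that $v_l(1-p_l)=0$ when $v_l\ge1$. When $v_l<1$,
$$v_l(1-p_l)\le v_l(1+1/h-v_l)\le(1+1/h)^2/4 .$$
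The sum of $v_l$ over the unbarred small flows after step $d$ is therefore at most $K(1+1/h)^2/4+h^3$. Also $f_l\le(1+1/h)\sigma v_l/\lambda$. Using (7) and $c\le K\sigma$, the sum of all unbarred flows is at most
$$P_d+\sigma\Big[\frac{q+1}h+\Big(1+\frac1h\Big)^3\frac K{4\lambda}+\frac{2h^3}\lambda\Big].$$
By (3) and (8), this is at most $c$. □

**Theorem 4.7.** *Let the total be announced and $K$ be sufficiently large. Algorithm-E always produces a schedule, and its competitive ratio is at most*
$$\lambda+1+\sqrt K=(1+o(1))\sqrt{K\ln K/8}.$$

*Proof.* By Lemma 4.1, the list has at least $G$ units, and the first $G$ have time at most $\tau$.

Suppose that flow $l$ is the first to find too few unused units within its limit, and let it take all of them. Let $c+1$ be the first unit that is still unused. Then $C_l\le c<G$. Every flow that took one of the first $c$ units has limit at most $c$, for otherwise it would have preferred unit $c+1$. The flows with limit at most $c$ thus fill $c$ units while flow $l$ remains short. This contradicts (5), so Step 2 never fails.

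Let an optimal schedule have Stage-I solution $X^*$. If $T(X^*)>\theta$, the cost of the algorithm is at most $\theta+K\tau=(1+\sqrt K)\theta\le(1+\sqrt K)\,\mathrm{OPT}$.

Otherwise, fix $T\ge0$ and put $c=R_{X_\theta}(T)$. If $c\ge G$, no later stage of the algorithm has time above $T$. If $c<G$, at most $(\lambda+1)Q(c)$ do, by (5). In the optimal schedule, the later stages of time at most $T$ carry at most $R_{X^*}(T)\le c$ units, by Lemma 4.2. So at least $Q(c)$ of its later stages have time above $T$.

Integrating these counts over $T\ge0$ shows that the later stages of the algorithm cost at most $(\lambda+1)\,\mathrm{OPT}$. Stage-I costs at most $\theta\le\sqrt K\cdot\mathrm{OPT}$. □

## 5. Extremal examples

### 5.1. Total flow unknown

**Theorem 5.1.** *Let $K\ge2$ and let the total be unknown. Every $\rho$-competitive algorithm has $\rho\ge\gamma=(K-1)/(1-e^{1-K})$, and every deterministic one has $\rho\ge K$. Two sources suffice.*

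*Proof.* For a positive integer $N$, let $N'$ be the least integer with $\sum_{j=N+1}^{N'}1/j\ge\kappa$. Then $N'/N\to e^\kappa$ as $N\to\infty$. Index the destinations by $j=N,\dots,N'$ and put
$$b_j=u_{1j}=u_{2j}=\kappa K^{j-N},\qquad t_{1j}=0,\qquad t_{2j}=j,$$
except that $u_{1N}=0$. Let $a_1=a_2=F_1=\sum_jb_j$. In *scenario $j$*, where $N<j\le N'$, every later stage has flow $K^{j-N}$.

In scenario $j$ we have $\mathrm{OPT}\le j$. Indeed, Stage-I can serve destinations $N$ and $j$ from source 2 and all others from source 1. Link $(1,j)$ then carries all the later stages.

The Stage-I time $T_1\in\{N,\dots,N'\}$ of the algorithm has the same distribution in every scenario. If $T_1<j$, the links from source 1 to destinations $j,\dots,N'$ are full. The remaining capacity on links of time less than $j$ is then at most $b_N+\dots+b_{j-1}=K^{j-N}-1$. So each later stage of scenario $j$ has time at least $j$. Consequently
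$$\mathbb ET_1+\kappa j\Pr(T_1<j)\le\rho j\qquad(N<j\le N'). \tag{10}$$
Divide by $j$ and sum. Since $\sum_{j=N+1}^{N'}\Pr(T_1<j)=N'-\mathbb ET_1$, we obtain $\kappa N'\le\rho(N'-N)$. Letting $N\to\infty$ gives $\rho\ge\gamma$.

For a deterministic algorithm, use (10) with $j=T_1+1$ if $T_1<N'$, and with $j=N+1$ otherwise. This gives
$$\rho\ge\min\Big\{\kappa+\frac N{N+1},\ \frac{N'}{N+1}\Big\},$$
which tends to $\min\{K,e^{K-1}\}=K$. □

### 5.2. Total flow announced

**Theorem 5.2.** *If the total is announced, every $\rho$-competitive algorithm, deterministic or randomized, has $\rho\ge(1-o(1))\sqrt{K\ln K/8}$ as $K\to\infty$. This holds with one source, two destinations, no requirements, and $F$ equal to the whole availability.*

*Proof.* Fix a rational $\delta\in(0,1/2)$ and let $K\to\infty$. Put
$$r=\Big\lceil\sqrt{\frac{2K}{\ln K}}\Big\rceil,\quad H=\Big\lfloor\frac1\delta\ln\frac{\sqrt K}{(\ln K)^2}\Big\rfloor,\quad\mu=\lceil\delta K\rceil,\quad\nu=\lfloor(1-2\delta)K\rfloor .$$
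Let $y_i=(1+\delta)^i$ and $c=r\sum_{i=1}^Hy_i$. Since $y_H\le\sqrt K/(\ln K)^2$,
$$\delta H=(\tfrac12-o(1))\ln K\qquad\text{and}\qquad c/\mu=o(1/\ln K). \tag{11}$$

The source has availability $F=2c$. It has a fast link of time $0$ and a slow link of time $1$, each of capacity $c$. All amounts below are rational, and one common multiplier makes them integers. Call a stage *slow* if it uses the slow link. The cost is the number of slow stages.

*The inputs.* Round $i$ consists of $r$ stages of flow $y_i$. For $1\le j\le H$, the prefix $\Pi_j$ consists of rounds $1,\dots,j$, followed by $\mu$ equal *filling* stages that bring the amount shipped to $c$. It has two continuations.

- Input $A_j$ adds one stage of flow $c$. Here $\mathrm{OPT}=1$.
- Input $B_j$ adds $\nu$ equal stages of total flow $ry_j$, and then one stage of flow $c-ry_j$. Sending round $j$ and this last stage on the slow link shows that $\mathrm{OPT}\le r+1$.

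For large $K$ each input has at most $rH+\mu+\nu+1\le K$ stages. It is completed by empty stages.

*The reserve is small after some prefix.* Let $\alpha_i$ be the expected number of slow stages in round $i$. It is the same for all inputs containing that round. Input $A_H$ gives $\sum_i\alpha_i\le\rho$. Input $A_j$ shows that the expected number of slow filling stages of $\Pi_j$ is at most $\rho$.

The fast capacity $U_j$ left after $\Pi_j$ equals the amount sent on the slow link during $\Pi_j$. Hence
$$\mathbb EU_j\le\sum_{i\le j}\alpha_iy_i+\rho c/\mu .$$
Summing geometric series gives
$$\sum_{j=1}^H\sum_{i\le j}\alpha_i\frac{y_i}{y_j}\le\frac{1+\delta}\delta\,\rho .$$
By averaging over $j$, and using $y_j\ge1$ and (11), some $j$ satisfies
$$\frac{\mathbb EU_j}{y_j}\le\rho\Big(\frac{1+\delta}{\delta H}+\frac c\mu\Big)=\frac{(2+2\delta+o(1))\,\rho}{\ln K}. \tag{12}$$

*A small reserve is expensive.* On input $B_j$, each of the $\nu$ added stages has flow $ry_j/\nu$. So at most $\nu U_j/(ry_j)$ of them avoid the slow link, and
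$$\nu-\frac{\nu\,\mathbb EU_j}{ry_j}\le\rho(r+1).$$
Now $2\nu/(r\ln K)\le r$, so (12) yields $\nu\le(2+\delta+o(1))\rho r$. That is,
$$\rho\ge\Big(\frac{2(1-2\delta)}{2+\delta}-o(1)\Big)\sqrt{\frac{K\ln K}8}.$$
Since $\delta$ can be arbitrarily small, the theorem follows. □

### 5.3. Requirements on the total received

The motivation in [10] refers to the total requirement of the destinations, although the model constrains them only in Stage-I. Consider the variant, studied offline in [12], in which the third constraint of (1) becomes
$$\sum_{k,i}x^k_{ij}\ge b_j\qquad(j\in J). \tag{13}$$
With the total announced, ratio $K$ is attained by fixing a fastest one-stage plan of flow $F$ and dividing it among the stages. The exponent of this bound cannot be lowered.

**Theorem 5.3.** *Under (13), with the total announced, every $\rho$-competitive algorithm, deterministic or randomized, satisfies*
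$$\rho\ge\frac{K^{1-1/p}}{(2\log_2K+4)^p}$$
*for every integer $p\ge2$. Hence the optimal ratio is $K^{1-o(1)}$.*

*Proof.* Take $m=n=F=K$, $a_i=b_j=u_{ij}=1$ and $t_{ij}=\max\{j-i+1,0\}^p$. The links used by a schedule form a perfect matching.

First let all $K$ flows equal $1$. The identity matching gives $\mathrm{OPT}\le K$. If the algorithm uses link $(i,j)$ in stage $k$, put $\ell_k=\max\{j-i+1,0\}$. The numbers $j-i+1$ sum to $K$ over any perfect matching, so
$$\sum_k\ell_k\ge K,\qquad\mathbb E\sum_k\ell_k^p\le\rho K. \tag{14}$$

Next, for $1\le r<K$, consider $K-r$ unit flows followed by one flow $r$ and empty stages. Divide $\{1,\dots,K\}$ into $r$ non-empty intervals of length at most $\lceil K/r\rceil\le2K/r$. In each interval, match the first source to the last destination, and every other source $i$ to destination $i-1$. This gives $K-r$ links of time $0$, and the other $r$ links fit in one stage. So $\mathrm{OPT}\le(2K/r)^p$. The two inputs agree in their first $K-r$ stages, and therefore
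$$\mathbb E\sum_{k\le K-r}\ell_k^p\le\rho\,(2K/r)^p. \tag{15}$$

Let $r_0=\lceil K^{1-1/p}\rceil$. Divide the stages into the block of the last $r_0$ stages and the blocks $\{k\ge1:K-2r<k\le K-r\}$ for $r=r_0,2r_0,4r_0,\dots$ below $K$. There are at most $\log_2K+2$ blocks.

By Hölder's inequality and (15), the expected sum of $\ell_k$ over the block for $r$ is at most
$$r^{1-1/p}\rho^{1/p}\,\frac{2K}r\le2K(\rho/r_0)^{1/p}.$$
For the last block, (14) gives $r_0^{1-1/p}(\rho K)^{1/p}\le2K(\rho/r_0)^{1/p}$ as well. Adding over the blocks yields $K\le2K(\log_2K+2)(\rho/r_0)^{1/p}$, which proves the bound. □

## 6. Computational complexity of Algorithm-E

Step 1 needs $O(mn)$ maximum-flow computations in a network with $O(mn)$ arcs. The list of units is stored as at most $mn$ runs, one for each link. The used units always form at most $K$ intervals. Each scale is the root of a piecewise linear equation with at most $K$ pieces, and each limit is found by binary search over the levels. Algorithm-E therefore runs in time polynomial in $K$ and the length of the input.

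## 7. Concluding remarks

(1) The use of $F_2$ in planning Stage-I is essential to Algorithm-C of [10]. Without it, the best guarantee for two stages is exactly $2$, or $e/(e-1)$ with randomization.

(2) With no information on future flows, the sequential rule analysed in [12] is optimal among deterministic algorithms, and randomization lowers the ratio by less than $1$. Announcing the total lowers it to $(1+o(1))\sqrt{K\ln K/8}$, and randomization then gives no further gain in the leading term.

(3) This square-root behaviour depends on the later stages being free of destination requirements. Under (13), the announcement does not lower the exponent.

(4) The results for an announced total are asymptotic, and the parameters of Algorithm-E were not tuned for small $K$. The exact ratio for three stages remains open. So does the question whether the ratio under (13) is $o(K)$.
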